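# MIMO Z-Interference Channels: Strong and Noisy Interference Capacity from the Single-User Converse

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short proof is given of the capacity theorems of Shang, Chen, Kramer and Poor for two-user multiple-input multiple-output Gaussian Z-interference channels. These theorems give the capacity region under very strong and aligned strong interference, and the sum-rate capacity under two noisy-interference conditions. The channel matrices are arbitrary, and the inputs obey an expected covariance or power constraint. Every code is converted into a code for a single Gaussian receiver, so the point-to-point converse is the only information inequality needed. In the min-max noisy-interference condition the optimal value is assumed finite; an example shows that the condition, as originally printed, needs this assumption.

## I. INTRODUCTION

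Exact capacity results for multiple-input multiple-output (MIMO) interference channels are available in a few regimes. For the Z-interference channel (ZIC), Shang, Chen, Kramer and Poor [1] obtained such results for arbitrary channel matrices, extending their work in [2] and [3]. Their noisy-interference converse gives the interference-free receiver a noisy copy of the interference, expands the sum rate into six entropies, and cancels two of them. It then uses two lemmas from [3]: a conditional maximum-entropy inequality and a criterion for Gaussian Markov chains. Related genie-aided converses appear in [4] and [5]. Other arguments are known in narrower settings: [2] treats invertible matrices with an extremal entropy inequality, and [6] obtains the scalar corner point from data processing for divergence.

The channel considered in [1] is

$$
\boldsymbol y_1=\mathbf H_1\boldsymbol x_1+\mathbf F\boldsymbol x_2+\boldsymbol z_1,\qquad 
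\boldsymbol y_2=\mathbf H_2\boldsymbol x_2+\boldsymbol z_2, \tag{1}
$$

where the matrices are complex and known to all terminals, and $\boldsymbol z_i\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is independent and identically distributed (i.i.d.) in time. The two messages are independent and uniform. User $i$ maps its message to a codeword $\boldsymbol x_{i1},\dots,\boldsymbol x_{in}$, subject to one of

$$\textstyle\sum_{j} E[\boldsymbol x_{ij}\boldsymbol x_{ij}^\dagger]\preceq n\bar{\mathbf S}_i, \tag{2}$$

$$\textstyle\sum_{j} \operatorname{tr}E[\boldsymbol x_{ij}\boldsymbol x_{ij}^\dagger]\le n\bar P_i, \tag{3}$$

$$\operatorname{tr}E[\boldsymbol x_{ij}\boldsymbol x_{ij}^\dagger]\le P_i\quad\text{for every time } j, \tag{4}$$

$$\textstyle\sum_{j} \big(E[\boldsymbol x_{ij}\boldsymbol x_{ij}^\dagger]\big)_{kk}\le n\bar P_{ik}\quad\text{for every antenna } k. \tag{5}$$

Let $\mathcal P$ be the compact set of positive semidefinite pairs $\mathbf S=(\mathbf S_1,\mathbf S_2)$ that satisfy the chosen constraint when $E[\boldsymbol x_{ij}\boldsymbol x_{ij}^\dagger]=\mathbf S_i$ for all $j$. We write $|\cdot|$ for the determinant and $\dagger$ for the conjugate transpose. Logarithms are natural.

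In this paper, we prove the four theorems of [1] by adding antennas to receiver 1 until it can decode both messages. The added output is chosen to be uncorrelated with $\boldsymbol y_1$. The single-user converse then gives a sum of two log-determinants, and Theorems 2–4 follow from three choices of one matrix. The entropy expansion, the cancellation and both lemmas from [3] are no longer needed. The simplification concerns the noisy-interference results, Theorems 3 and 4. For Theorems 1 and 2 the argument reduces to the classical one.

The ingredients have precedents. Decoding one's own message, subtracting it and simulating the other receiver is the strong-interference argument of Sato [7] and Han and Kobayashi [8], which [1] also uses to explain Theorem 2. The closest earlier work is Kramer's first outer bound [9] for scalar channels. It gives a receiver just enough side information to decode both messages, and one of its derivations uses linear estimation. Our Lemma 2 is a vector form of that idea. Tuninetti [10] extended Kramer's bound and showed it to be tight for certain single-antenna Z-like channels, and [11] used a MIMO multiple-access bound to study degrees of freedom. The proof of Theorem 4 also resembles channel enhancement [12], [13]. What we add is the decomposition (16) below, which keeps the noise nonsingular and reduces tightness to a one-line matrix identity.

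Section II states the theorems, Section III proves them, Section IV gives examples, and Section V concludes.

## II. MAIN RESULTS

For $\mathbf S\in\mathcal P$ and $i=1,2$, define

$$
\begin{aligned}
C_i(\mathbf S)&=\log|\mathbf I+\mathbf H_i\mathbf S_i\mathbf H_i^\dagger|,\qquad C_F(\mathbf S)=\log|\mathbf I+\mathbf F\mathbf S_2\mathbf F^\dagger|,\\
C_0(\mathbf S)&=\log|\mathbf I+\mathbf H_1\mathbf S_1\mathbf H_1^\dagger+\mathbf F\mathbf S_2\mathbf F^\dagger|.
\end{aligned}\tag{6}
$$

The sum rate of Gaussian codebooks with interference treated as noise is

$$T(\mathbf S)=C_0(\mathbf S)-C_F(\mathbf S)+C_2(\mathbf S). \tag{7}$$

The following theorems are due to [1] and keep its numbering. Each concerns the channel (1) under any one of (2)–(5).

*Theorem 1 (very strong interference):* Let $\mathbf S^*\in\mathcal P$ be such that $\mathbf S_i^*$ maximizes $C_i$, $i=1,2$. If

$$C_0(\mathbf S^*)\ge C_1(\mathbf S^*)+C_2(\mathbf S^*), \tag{8}$$

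then the capacity region is $\{0\le R_i\le C_i(\mathbf S^*),\ i=1,2\}$.

*Theorem 2 (aligned strong interference):* If $\mathbf H_2=\mathbf A\mathbf F$ for some $\mathbf A$ with $\mathbf A\mathbf A^\dagger\preceq\mathbf I$, then the capacity region is

$$\bigcup_{\mathbf S\in\mathcal P}\{0\le R_1\le C_1(\mathbf S),\ \ 0\le R_2\le C_2(\mathbf S),\ \ R_1+R_2\le C_0(\mathbf S)\}. \tag{9}$$

*Theorem 3 (noisy interference):* If $\mathbf F=\mathbf A^\dagger\mathbf H_2$ for some $\mathbf A$ with $\mathbf A\mathbf A^\dagger\preceq\mathbf I$, then the sum-rate capacity is $\max_{\mathcal P}T$.

The last theorem requires this relation only on the range of an optimal covariance matrix. For $\mathbf A\mathbf A^\dagger\preceq\mathbf I$, put

$$
\boldsymbol\Omega=\mathbf I+\mathbf H_2\mathbf S_2\mathbf H_2^\dagger-(\mathbf H_2\mathbf S_2\mathbf F^\dagger+\mathbf A)(\mathbf I+\mathbf F\mathbf S_2\mathbf F^\dagger)^{-1}(\mathbf H_2\mathbf S_2\mathbf F^\dagger+\mathbf A)^\dagger, \tag{10}
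$$

$$J_{\mathbf A}(\mathbf S)=C_0(\mathbf S)+\log|\boldsymbol\Omega|-\log|\mathbf I-\mathbf A\mathbf A^\dagger|. \tag{11}$$

If $\mathbf I-\mathbf A\mathbf A^\dagger$ is singular, with range $\mathcal L$, then (11) needs a convention. We take its last two determinants on $\mathcal L$ when the range of $\boldsymbol\Omega$ lies in $\mathcal L$, and set $J_{\mathbf A}(\mathbf S)=+\infty$ otherwise.

*Theorem 4 (noisy interference, general form):* Let $\mathbf A\mathbf A^\dagger\preceq\mathbf I$, and let $\mathbf S^*$ maximize $J_{\mathbf A}$ over $\mathcal P$ with a finite value. If

$$\mathbf S_2^*\mathbf F^\dagger=\mathbf S_2^*\mathbf H_2^\dagger\mathbf A, \tag{12}$$

then the sum-rate capacity is $T(\mathbf S^*)=\max_{\mathcal P}T$.

Remark 1: In [1], $(\mathbf A,\mathbf S^*)$ solves a min-max problem. Only the inner maximization matters, so Theorem 4 does not ask that $\mathbf A$ be a minimizer.

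Remark 2: The objective (11) is that of [3, Theorem 8]. The objective printed in [1, eq. (22)] is $C_0+\log|\boldsymbol\Omega|$, without the last term. Section III-E shows that Theorem 4 also gives the printed version whenever its optimal value is finite. The only other possible value is $-\infty$, and then the conclusion can fail (Example 3).

## III. PROOFS OF THE MAIN RESULTS

### A. Preliminaries

Achievability uses only the coding theorems for Gaussian point-to-point and multiple-access channels [14, Ch. 9], with independent Gaussian codebooks of covariances $\mathbf S\in\mathcal P$.¹ If receiver 1 regards the interference as noise, they show that the capacity region contains all rate pairs with

$$R_1\le C_0-C_F,\qquad R_2\le C_2. \tag{13}$$

If receiver 1 decodes both messages, they give all pairs with

$$R_1\le C_1,\qquad R_2\le\min\{C_2,C_F\},\qquad R_1+R_2\le C_0. \tag{14}$$

For sequences of $n$ random vectors, write $\langle\boldsymbol a,\boldsymbol b\rangle=\frac1n\sum_j\operatorname{Cov}(\boldsymbol a_j,\boldsymbol b_j)$ and $\langle\boldsymbol a\rangle=\langle\boldsymbol a,\boldsymbol a\rangle$. The first lemma is the textbook single-user converse.

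*Lemma 1:* Let $m$ be uniform on at least $e^{nR}$ values, and let $\boldsymbol y_j=\boldsymbol s_j(m)+\boldsymbol z_j$. Suppose the $\boldsymbol z_j$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf N)$ and independent of $m$, with $|\mathbf N|=1$. If a possibly randomized decoder recovers $m$ from $\boldsymbol y^n$ with error probability at most $p<1$, then

$$(1-p)R\le\log|\langle\boldsymbol y\rangle|+\tfrac1n\log2 .$$

*Proof:* Fano's inequality, the Gaussian bound on each $h(\boldsymbol y_j)$, and concavity of $\log|\cdot|$ give, in turn,

$$(1-p)nR-\log 2\le h(\boldsymbol y^n)-h(\boldsymbol z^n)\le\sum_j\log|\operatorname{Cov}(\boldsymbol y_j)|\le n\log|\langle\boldsymbol y\rangle|.\qquad\blacksquare$$

From here on, $\mathbf D=(\mathbf I-\mathbf A\mathbf A^\dagger)^{1/2}$ and

$$\mathbf Q=\mathbf S_2-\mathbf S_2\mathbf F^\dagger(\mathbf I+\mathbf F\mathbf S_2\mathbf F^\dagger)^{-1}\mathbf F\mathbf S_2=\mathbf S_2(\mathbf I+\mathbf F^\dagger\mathbf F\mathbf S_2)^{-1}. \tag{15}$$

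*Lemma 2:* Suppose that $\mathbf A\mathbf A^\dagger\preceq\mathbf I$ and

$$\mathbf H_2=\mathbf A\mathbf F+\mathbf D\mathbf G \tag{16}$$

for some matrix $\mathbf G$. (It suffices that the two sides agree on every symbol that user 2 can send under the constraint.) Then every point of the capacity region satisfies

$$R_1\le C_1(\mathbf S),\qquad R_2\le C_2(\mathbf S),\qquad R_1+R_2\le U(\mathbf S) \tag{17}$$

for some $\mathbf S\in\mathcal P$, where

$$U=C_0+\log|\mathbf I+\mathbf G\mathbf Q\mathbf G^\dagger|=C_0-C_F+\log|\mathbf I+(\mathbf F^\dagger\mathbf F+\mathbf G^\dagger\mathbf G)\mathbf S_2|. \tag{18}$$

*Proof:* The two forms of $U$ agree by (15) and $|\mathbf I+\mathbf X\mathbf Y|=|\mathbf I+\mathbf Y\mathbf X|$.

Take a code whose error probabilities satisfy $p_1+p_2<1$, and let $\mathbf S_i=\langle\boldsymbol x_i\rangle$. Covariances are dominated by second moments, so $\mathbf S\in\mathcal P$. With fresh i.i.d. noise $\boldsymbol w\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, define at each time

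$$\boldsymbol u=\mathbf F\boldsymbol x_2+\boldsymbol z_1,\qquad \boldsymbol v=\mathbf G\boldsymbol x_2+\boldsymbol w,\qquad \boldsymbol e=\boldsymbol v-\mathbf K\boldsymbol u, \tag{19}$$

where $\mathbf K=\langle\boldsymbol v,\boldsymbol u\rangle\langle\boldsymbol u\rangle^{-1}=\mathbf G\mathbf S_2\mathbf F^\dagger(\mathbf I+\mathbf F\mathbf S_2\mathbf F^\dagger)^{-1}$.

A receiver that observes $(\boldsymbol y_1,\boldsymbol e)$ can decode both messages. It first runs decoder 1. If that succeeds, it obtains $\boldsymbol u=\boldsymbol y_1-\mathbf H_1\boldsymbol x_1$, then $\boldsymbol v=\boldsymbol e+\mathbf K\boldsymbol u$, and then

$$\mathbf A\boldsymbol u+\mathbf D\boldsymbol v=\mathbf H_2\boldsymbol x_2+(\mathbf A\boldsymbol z_1+\mathbf D\boldsymbol w). \tag{20}$$

The noise in (20) has covariance $\mathbf A\mathbf A^\dagger+\mathbf D^2=\mathbf I$, so decoder 2 performs on (20) exactly as on $\boldsymbol y_2$. The total error probability is at most $p_1+p_2$.

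The noise in $(\boldsymbol y_1,\boldsymbol e)$ is $(\boldsymbol z_1,\boldsymbol w-\mathbf K\boldsymbol z_1)$. This is a unit triangular transform of white noise, so its covariance has determinant 1. The choice of $\mathbf K$ gives $\langle\boldsymbol e,\boldsymbol u\rangle=\mathbf 0$ and $\langle\boldsymbol e\rangle=\mathbf I+\mathbf G\mathbf Q\mathbf G^\dagger$. Since $\boldsymbol e$ is independent of $\boldsymbol x_1$, also $\langle\boldsymbol e,\boldsymbol y_1\rangle=\mathbf 0$. Lemma 1, applied to the pair of messages, yields

$$(1-p_1-p_2)(R_1+R_2)-\tfrac1n\log 2\le\log|\langle\boldsymbol y_1\rangle|+\log|\langle\boldsymbol e\rangle|=U(\mathbf S).$$

Message $i$ can also be decoded from $\mathbf H_i\boldsymbol x_i+\boldsymbol z_i$; for $i=1$ the decoder adds an independently drawn copy of the interference. Hence $(1-p_i)R_i-\frac1n\log2\le C_i(\mathbf S)$ by Lemma 1. Finally, let $n\to\infty$ and $p_i\to0$. Since $\mathcal P$ is compact and the bounds are continuous, (17) follows for achievable pairs and their limits. ∎

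### B. Proof of Theorem 1

The individual-rate argument just given does not use (16), and shows that $R_i\le\max_{\mathcal P}C_i=C_i(\mathbf S^*)$. For achievability, $\mathbf I+\mathbf F\mathbf S_2\mathbf F^\dagger\succeq\mathbf I$ implies $C_0-C_F\le C_1$. With (8), this gives $C_F\ge C_2$ at $\mathbf S^*$. Thus (14) at $\mathbf S^*$ is the whole rectangle. ∎

### C. Proof of Theorem 2

Take $\mathbf G=\mathbf 0$. Then (16) holds and $U=C_0$, so (9) is an outer bound. Since $\mathbf H_2^\dagger\mathbf H_2=\mathbf F^\dagger\mathbf A^\dagger\mathbf A\mathbf F\preceq\mathbf F^\dagger\mathbf F$, we have $C_2\le C_F$, and (14) achieves (9). ∎

### D. Proof of Theorem 3

Take $\mathbf G=\mathbf D\mathbf H_2$. From $\mathbf F=\mathbf A^\dagger\mathbf H_2$ and $\mathbf A\mathbf A^\dagger+\mathbf D^2=\mathbf I$ we get

$$\mathbf A\mathbf F+\mathbf D\mathbf G=\mathbf H_2,\qquad \mathbf F^\dagger\mathbf F+\mathbf G^\dagger\mathbf G=\mathbf H_2^\dagger\mathbf H_2 .$$

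Hence Lemma 2 applies with $U=T$, and (13) achieves $\max_{\mathcal P}T$. ∎

### E. Proof of Theorem 4

Let $\mathbf B=\mathbf H_2-\mathbf A\mathbf F$. Then $\mathbf H_2\mathbf S_2\mathbf F^\dagger+\mathbf A=\mathbf A(\mathbf I+\mathbf F\mathbf S_2\mathbf F^\dagger)+\mathbf B\mathbf S_2\mathbf F^\dagger$, and expanding (10) gives

$$\boldsymbol\Omega=\mathbf D^2+\mathbf B\mathbf Q\mathbf B^\dagger. \tag{21}$$

Suppose first that $\mathbf D$ is invertible, and take $\mathbf G=\mathbf D^{-1}\mathbf B$. Then (16) holds and $\boldsymbol\Omega=\mathbf D(\mathbf I+\mathbf G\mathbf Q\mathbf G^\dagger)\mathbf D$, so $U=J_{\mathbf A}$.

The matrix $\mathbf W=(\mathbf S_2^*)^{1/2}$ has the same range as $\mathbf S_2^*$, so (12) says that $\mathbf F\mathbf W=\mathbf A^\dagger\mathbf H_2\mathbf W$. Therefore $\mathbf B\mathbf W=\mathbf D^2\mathbf H_2\mathbf W$ and $\mathbf G\mathbf W=\mathbf D\mathbf H_2\mathbf W$, which gives

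$$\mathbf W(\mathbf F^\dagger\mathbf F+\mathbf G^\dagger\mathbf G)\mathbf W=\mathbf W\mathbf H_2^\dagger\mathbf H_2\mathbf W. \tag{22}$$

By (18), $U(\mathbf S^*)=T(\mathbf S^*)$. Lemma 2 and (13) now show that the sum-rate capacity $C$ satisfies

$$C\le\max_{\mathcal P}U=U(\mathbf S^*)=T(\mathbf S^*)\le\max_{\mathcal P}T\le C. \tag{23}$$

This settles every case in which (11) is defined without the convention.

If $\mathbf D$ is singular, take $\mathbf G=\mathbf D^{+}\mathbf B$, where $\mathbf D^+$ is the pseudoinverse. By (15) and (21),

$$\operatorname{range}\boldsymbol\Omega=\mathcal L+\operatorname{range}(\mathbf B\mathbf S_2). \tag{24}$$

Finiteness of $\max_{\mathcal P}J_{\mathbf A}$ thus gives $\mathbf D\mathbf G\mathbf S_2=\mathbf B\mathbf S_2$ throughout $\mathcal P$. Each symbol of user 2 lies in the range of $\frac1n\sum_jE[\boldsymbol x_{2j}\boldsymbol x_{2j}^\dagger]$, which is a feasible $\mathbf S_2$. So (16) holds on these symbols and Lemma 2 applies. Again $\boldsymbol\Omega=\mathbf D(\mathbf I+\mathbf G\mathbf Q\mathbf G^\dagger)\mathbf D$, and the middle factor is the identity on $\mathcal L^\perp$, so $U=J_{\mathbf A}$. Since $\mathbf D^+\mathbf D^2=\mathbf D$, (22) and (23) are unchanged. ∎

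To justify Remark 2, suppose that $\mathbf S^*$ maximizes $C_0+\log|\boldsymbol\Omega|$ with a finite value and satisfies (12). Then $\mathbf B\mathbf S_2^*=\mathbf D^2\mathbf H_2\mathbf S_2^*$, so by (24) the nonsingular matrix $\boldsymbol\Omega$ at $\mathbf S^*$ has range $\mathcal L$. Hence $\mathbf D$ is invertible. The two objectives then differ by a finite constant, and Theorem 4 applies.

## IV. NUMERICAL EXAMPLES

*Example 1:* Let $\mathbf H_1=\mathbf H_2=1$ and $\mathbf F=0.6$, under (3) with $\bar P_1=10$ and $\bar P_2=25$. Theorem 3 applies with $\mathbf A=0.6$ and $\mathbf D=\mathbf G=0.8$. For a code with $\mathbf S=(10,25)$ we have $\mathbf K=1.2$, and the receiver of Lemma 2 observes

$$y_1=x_1+0.6x_2+z_1,\qquad e=0.08x_2+w-1.2z_1 .$$

Averaged over time, these outputs are uncorrelated and have variances $20$ and $2.6$. The single-user bound is $\log52$, which equals $T=\log2+\log26$.

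*Example 2:* Keep the same constraint, and let

$$\mathbf H_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad \mathbf F=\begin{bmatrix}0.6&0\\0&0.1\end{bmatrix},\qquad \mathbf H_2=\begin{bmatrix}1&0\end{bmatrix}.$$

Theorem 3 is unavailable because $\mathbf F$ has larger rank than $\mathbf H_2$. Choose $\mathbf A=[0.6\ \ 0]$, so that $\mathbf G=[0.8\ \ 0]$. Let $s,t$ be the diagonal entries of $\mathbf S_2$, with $s+t\le25$. Hadamard's inequality gives

$$e^{C_0}\le(20-0.36t)(1+0.01t)\le20 .$$

Estimating $v$ from the first entry of $\boldsymbol u$ alone gives $1+\mathbf G\mathbf Q\mathbf G^\dagger\le(1+s)/(1+0.36s)\le2.6$. Both bounds are attained at $\mathbf S_1^*=10$, $\mathbf S_2^*=\operatorname{diag}(25,0)$, where (12) holds. By Theorem 4 the sum-rate capacity is $\log52$.

*Example 3:* Let $\mathbf H_1=\mathbf H_2=\mathbf I$ and $\mathbf F=\operatorname{diag}(1,2)$, under (2) with $\bar{\mathbf S}_1=\bar{\mathbf S}_2=\mathbf I$. For $\mathbf A=\operatorname{diag}(1,0)$ we have $\mathbf B=\mathbf D=\operatorname{diag}(0,1)$, so $\boldsymbol\Omega$ is always singular. The objective printed in [1] is then $-\infty$ for all $\mathbf S$. Thus this $\mathbf A$, with $\mathbf S_1=\mathbf I$ and $\mathbf S_2=\operatorname{diag}(1,0)$, formally solves the min-max problem, and it satisfies (12).

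However, $C_0(\mathbf I,\mathbf I)=\log18\ge\log16$, so the sum-rate capacity is $\log16$ by Theorem 1. Both $C_0-C_F$ and $C_2$ are at most $\log4$. Moreover, $C_2=\log 4$ forces $\mathbf S_2=\mathbf I$, where $C_0-C_F\le\log1.8$. Hence $\max_{\mathcal P}T<\log16$, and the value $-\infty$ must be excluded.

## V. CONCLUSION

The strong- and noisy-interference theorems of [1], with the min-max value in Theorem 4 taken to be finite, follow from one reduction to a single Gaussian receiver. The reduction holds for arbitrary channel matrices satisfying (16) and under each of (2)–(5). The converses of Theorems 2–4 differ only in the choice of $\mathbf G$.

---

¹ Draw the symbols with covariance $(1-\delta)\mathbf S_i$ and let $\delta\downarrow0$. At a positive rate there are exponentially many codewords. By Chebyshev's inequality and a union bound, with probability tending to one the codebook average of $\boldsymbol x_{ij}\boldsymbol x_{ij}^\dagger$ is $\preceq\mathbf S_i$ for every $j$. This implies the chosen constraint. A user of rate zero stays silent.
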